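\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Minimum weight of an arbitrary structure]{The order of the minimum weight of an arbitrary combinatorial structure with independent uniform weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Give the elements of a finite set independent uniform or exponential weights. For an arbitrary family of subsets, we show that the median and all lower quantiles of the weight of the lightest member agree, up to a universal factor, with the best union bound over events which bound individual weights. For the copies of an arbitrary graph $H$ in $K_n$, the expected minimum is within a universal factor of $\sum_j \pi_j$, where $\pi_j$ is the largest first-moment threshold of a subgraph of $H$ with at least $j$ edges. Both results rest on a covering theorem for concave nondecreasing functions of independent weights with at most exponential upper tails. This theorem also shows that a random set is $O(p)$-spread if and only if it can be coupled with independent exponential weights so that, given the set, each of its elements has expected weight $O(p)$.
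\end{abstract}

\maketitle

\section{Introduction}

When the edges of $K_n$ carry independent exponential weights of mean $1$, the lightest spanning tree weighs about $\zeta(3)$ (Frieze \cite{F}) and the lightest path between two given vertices about $\frac{\log n}{n}$ (Janson \cite{J}). In $K_{n,n}$, the lightest perfect matching weighs about $\zeta(2)$ (Aldous \cite{A}). In these problems, as for copies of a fixed clique \cite{FPS}, a union bound already gives the correct order. Cheng, Liu, Tkocz and Xu \cite{CLTX} found that for symmetric weights with regular tails it is even asymptotically exact, for matchings, spanning trees, Hamilton cycles, paths and copies of a fixed balanced graph. They also observed (see their Section 4.3) that for nonnegative weights the entire answer is hidden in their error term. This raises the question whether a union bound determines the optimum for \emph{every} structure, with an error small enough to be informative in both regimes.

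The main general result for nonnegative weights is one-sided. A random set $S$ is \emph{$p$-spread} if $\p{A \subseteq S} \leq p^{|A|}$ for every set $A$. Frankston, Kahn, Narayanan and Park showed that if a family of sets of size at most $k$ supports a $p$-spread distribution, then its lightest member has expected weight $O(kp)$ under uniform weights (Theorem 1.7 in \cite{FKNP}). This can be too large by a power of $n$, already for copies of a tree. Two-sided results are known for neighbouring questions. Park and Pham proved that union bounds determine thresholds up to a logarithmic factor \cite{PP1}, as conjectured by Kahn and Kalai \cite{KK}, and suprema of positive selector processes up to a constant factor \cite{PP2}, as conjectured by Talagrand \cite{T} (see also \cite{BMM, Ph}). For logistic weights, Barvinok and Samorodnitsky \cite{BS} showed that the expected maximum over a family of $k$-sets is asymptotic to the logarithm of its cardinality, when the latter is much larger than $k$.

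We answer the question affirmatively, for every structure and all independent weights with at most exponential upper tails. For uniform weights the error is a universal constant factor, with no logarithm, and for copies of a graph we obtain an explicit formula. To our knowledge, no two-sided estimate of the minimum was previously known for arbitrary families, or for arbitrary graphs. We do not identify constants such as $\zeta(3)$.

\section{Results}

We first make precise what we mean by a union bound. Let $E$ be a finite set and let $\xi = (\xi_e)_{e \in E}$ be independent exponential random variables of mean $1$. Arbitrary independent weights can be written as
\[
X_e = g_e(\xi_e), \qquad g_e\colon (0,\infty) \to \R \text{ nondecreasing},
\]
and we identify an event with the set of values of $\xi$ for which it occurs. A \emph{box} is a set
\[
B = \{y \in (0,\infty)^E, \ y_e \leq b_e \text{ for all } e \in A\},
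\]
where $A \subseteq E$ is nonempty and the $b_e$ are positive. Its \emph{volume} is $\prod_{e \in A} b_e$, an upper bound on $\p{\xi \in B}$. For $D \subseteq (0,\infty)^E$, let $\U(D)$ be the infimum of the total volume of a countable family of boxes covering $D$. Plainly,
\begin{equation}\label{eq:trivial}
\p{\xi \in D} \leq \U(D).
\end{equation}
The error in our converse to \eqref{eq:trivial} is expressed by
\begin{equation}\label{eq:osc}
\omega_e(y) = \sup_{r \geq 1} \frac{g_e(ry) - g_e(y)}{r},
\end{equation}
which measures how far a quantile moves when its probability is multiplied by a constant. It is finite if $\E \e^{cX_e} < \infty$ for some $c > 0$. For uniform weights $\omega_e \leq g_e$, whereas for standard Gaussian weights $\omega_e(y)$ is of order $1/|g_e(y)|$ as $y \to 0$. We write $g(y) = (g_e(y_e))_{e \in E}$ and $\omega(y) = (\omega_e(y_e))_{e \in E}$. Throughout, $K$ is a universal constant which may differ between statements, and a function on $\R^E$ is nondecreasing if it is so in each variable.

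\begin{theorem}\label{thm:main}
Let $X = g(\xi)$ be a vector of independent weights with all $\omega_e$ finite. Let $f\colon \R^E \to \R$ be concave and nondecreasing. If $\p{f(X) \leq x} \leq \frac34$, then
\[
\U\big(\{y, \ f(g(y) + K\omega(y)) \leq x\}\big) \leq \tfrac12\,\p{f(X) \leq x}.
\]
\end{theorem}

This applies, for instance, to the value of a linear programme over a polytope in $[0,\infty)^E$ with random costs. Our main example is a nonempty family $\mathscr{C}$ of nonempty subsets of $E$, for which we set
\[
M = \min_{S \in \mathscr{C}} \sum_{e \in S} X_e, \qquad W = \max_{S \in \mathscr{C}} \sum_{e \in S} X_e.
\]

\begin{corollary}\label{cor:regimes}
Let $\mathscr{C}$ be any such family and let the weights be i.i.d.
\begin{enumerate}[(a)]
\item Suppose that $X_e = (1-\e^{-\xi_e})^{1/d}$ or $X_e = \xi_e^{1/d}$ with $d \geq 1$, so that $d = 1$ gives uniform or exponential weights. For $0 < \delta \leq \frac34$, let
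\[
m_\delta = \sup\{x, \ \p{M \leq x} \leq \delta\}, \qquad u_\delta = \sup\{x, \ \U(M \leq x) \leq \delta\}.
\]
Then $u_\delta \leq m_\delta \leq (1 + K/d)u_\delta$.

\item Suppose that the weights are integrable and that $Q(u) = \inf\{t, \ \p{X_e > t} \leq u\}$ tends to infinity and varies slowly as $u \to 0$. Write $X_e = Q(1-\e^{-\xi_e})$, so that boxes now bound weights from below. If the sets in $\mathscr{C}$ have size at most $k$ and $m$ is a median of $W$, then for every $\varepsilon > 0$,
\[
\U\big(W \geq (1+\varepsilon)m + Ck\big) \leq \tfrac38,
\]
where $C$ depends only on $\varepsilon$ and the distribution of the weights.
\end{enumerate}
\end{corollary}

Thus in case (b) the union bound is asymptotically exact whenever $m/k \to \infty$. Its hypothesis on $Q$ was used for the assignment problem in \cite{LT}. It holds for all unbounded weights considered in \cite{CLTX}, by Lemma 4 there.

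The dual form of Theorem \ref{thm:main} is often easier to apply. We call a random vector $Y$ in $(0,1]^E$ \emph{spread} if
\begin{equation}\label{eq:spread}
\p{Y_e \leq b_e \text{ for all } e \in A} \leq \prod_{e \in A} b_e
\end{equation}
for every $A \subseteq E$ and all $b_e \in (0,1)$. Its coordinates may be dependent. Note that \eqref{eq:spread} then holds for all positive $b_e$.

\begin{theorem}\label{thm:compare}
If $Y$ is spread, then $\E f(\xi) \leq \E f(KY)$ for every concave nondecreasing $f\colon \R^E \to \R$. Moreover, $Y$ and $\xi$ can be coupled so that $\E(\xi_e \mid Y) \leq KY_e$ a.s. for every $e \in E$.
\end{theorem}

\begin{corollary}\label{cor:spread}
\begin{enumerate}[(a)]
\item For every family $\mathscr{C}$ and uniform or exponential weights, we have $Z \leq \E M \leq KZ$, where $Z$ is the infimum of $\E\sum_{e \in S} Y_e$ over all random pairs $(S,Y)$ with $S \in \mathscr{C}$ and $Y$ spread.

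\item Let $0 < p < 1$. Every $p$-spread random set $S$ can be coupled with $\xi$ so that $\E(\xi_e \mid S) \leq Kp$ for all $e \in S$. Conversely, if there is a coupling with $\E(\xi_e \mid S) \leq p$ for all $e \in S$, then $S$ is $\e p$-spread.
\end{enumerate}
\end{corollary}

The bound $O(kp)$ from \cite{FKNP} is the case of (a) where $Y$ is constant on $S$.

With enough symmetry, the answer is explicit. Let a group $G$ of permutations of $E$ act transitively on $\mathscr{C}$, fix $S_0 \in \mathscr{C}$ and let $k = |S_0|$. Let $N(A)$ be the number of distinct images of a set $A$ under $G$. For $0 < \delta \leq 1$, put
\[
\pi_j(\delta) = \max_{A \subseteq S_0, \ |A| \geq j} \left(\frac{\delta}{N(A)}\right)^{1/|A|}, \qquad \Gamma(\delta) = \sum_{j=1}^k \pi_j(\delta),
\]
and abbreviate $\pi_j(1)$ to $\pi_j$.

\begin{theorem}\label{thm:formula}
Let $\mathscr{C}$ be a transitive family as above, for instance the family of all copies in $K_n$ of a graph $H$ with $k \geq 1$ edges and at most $n$ vertices. For uniform or exponential weights,
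\[
\frac{1}{96}\sum_{j=1}^k \pi_j \leq \E M \leq K\sum_{j=1}^k \pi_j.
\]
Moreover, for every $0 < \delta \leq \frac12$,
\[
\p{M \leq \Gamma(\delta)/48} \leq \delta/2 \qquad \text{and} \qquad \p{M \leq K\Gamma(\delta)} \geq \delta.
\]
\end{theorem}

For a graph, $G$ consists of the permutations of the vertices, $N(A)$ is the number of copies of $A$ in $K_n$, and $N(A)^{-1/|A|}$ is the value of $p$ at which $G_{n,p}$ contains one copy of $A$ in expectation. The graph $H$ need not be balanced and may depend on $n$ in any way. The first term $\pi_1$ is the expectation threshold of $H$ from \cite{KK}. According to the recent preprint \cite{O}, it determines the threshold of $H$ up to a factor $O(\log 2k)$. We do not use that result.

A $p$-spread distribution on $\mathscr{C}$ satisfies $N(A)p^{|A|} \geq 1$ for every $A \subseteq S_0$, so $p \geq \pi_1$. Hence the bound from \cite{FKNP} is at best of order $k\pi_1$. Trees illustrate the difference.

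\begin{corollary}\label{cor:trees}
Let $T$ be a tree on $n \geq 2$ vertices with degrees $d_1, \dots, d_n$ and let $\mathscr{C}$ be the family of its copies in $K_n$. For uniform or exponential weights, $\E M$ is within a universal factor of $\frac1n\sum_i d_i^2$.
\end{corollary}

If one vertex has degree about $\sqrt{n}$ and the others have degree at most $2$, then $\E M$ is of order $1$, whilst the large star gives $k\pi_1 = \Omega(\sqrt{n})$.

\section{Proofs}

\subsection{Overview.}
We show that if a set of vectors $y$ has no cheap cover, then for one of them the ratios $\xi_e/y_e$ are bounded on average, with respect to coefficients which may depend on $y$. A single huge ratio can ruin a minimum, so we must control every coordinate. This is done in Lemma \ref{lm:capture}. Theorem \ref{thm:main} follows by discretising the weights, and Theorem \ref{thm:compare} by taking independent copies. For Theorem \ref{thm:formula}, we construct a spread vector and match it with a union bound using Hardy's inequality.

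\subsection{Ordered sets.}
Let $V$ be a finite set, let $p\colon V \to (0,\infty)$ and write $p(A) = \prod_{v \in A}p(v)$. Let $\mathscr{H}$ be a nonempty family of ordered $\ell$-element subsets of $V$. For $H \in \mathscr{H}$, we denote by $H_j$ the set of its first $j$ elements. A \emph{cover} is a family $\mathscr{G}$ of nonempty sets such that every $H \in \mathscr{H}$ contains one of them. Its \emph{cost} is $\sum_{A \in \mathscr{G}}p(A)$.

Fix an integer $R$ with $2^R > \ell$. Let $V_1, \dots, V_R$ be random subsets of $V$ such that the events $\{v \in V_s\}$ are independent and
\[
\p{v \in V_s} = 1 - \e^{-L_sp(v)}, \qquad L_s = 125s(s+1).
\]
A subscript $\leq s$ denotes a union, or a sum, over the indices $1, \dots, s$. We say that $H$ is \emph{captured} if
\begin{equation}\label{eq:captured}
|H_j \setminus V_{\leq s}| \leq 2^{-s}j \qquad \text{for all } j \leq \ell, \ s \leq R.
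\end{equation}

\begin{lemma}\label{lm:capture}
Let $\delta$ be the probability that some $H \in \mathscr{H}$ is captured. If $\delta \leq \frac34$, then $\mathscr{H}$ has a cover of cost at most $\delta/2$.
\end{lemma}

The proof uses the minimum fragment method of Park and Pham \cite{PP1}, which builds on \cite{ALWZ, FKNP}. The idea of locating a fragment among the heaviest elements of a set comes from \cite{PP2, BMM}. The closest statement is due to Pham \cite{Ph}, who used fragments in several rounds. For a prescribed $s$, he catches all but a fraction $2^{-s}$ of the weight of some member with a sample of density $O(sp)$. We need one member which works for all $s$, and we obtain it at the price of density $O(s^3p)$.

\begin{proof}
Let $\mathbf{Z} = (Z_1, \dots, Z_R)$ be a tuple of subsets of $V$ and let $\mathbf{t} = (t_1, \dots, t_R)$ be a tuple of nonnegative integers. We say that $H' \in \mathscr{H}$ \emph{certifies} $(\mathbf{Z},\mathbf{t})$ if
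\begin{equation}\label{eq:cert}
|H'_j \setminus Z_{\leq s}| \leq \big(2^{-s}j - t_{\leq s}\big)_+ \qquad \text{for all } j \leq \ell, \ s \leq R.
\end{equation}

Fix an outcome $\mathbf{V} = (V_1, \dots, V_R)$ in which no member is captured, and fix $H \in \mathscr{H}$. To a tuple $\mathbf{T} = (T_1, \dots, T_R)$ of pairwise disjoint subsets of $H$ we associate $Z_s = V_s \cup T_s$ and $t_s = |T_s|$. We call $\mathbf{T}$ admissible if some member of $\mathscr{H}$ certifies $(\mathbf{Z},\mathbf{t})$. For example, $(H, \varnothing, \dots, \varnothing)$ is admissible. Let $\mathbf{T} = \mathbf{T}(\mathbf{V},H)$ be an admissible tuple minimising $\sum_{s=1}^R t_{\leq s}$, and let $t = t_{\leq R}$. For $t = 0$, condition \eqref{eq:cert} becomes \eqref{eq:captured}, so $t \geq 1$. As $H$ varies, the sets $T_{\leq R}$ therefore form a cover $\mathscr{G}(\mathbf{V})$.

We claim that for \emph{every} $H'$ certifying $(\mathbf{Z},\mathbf{t})$ and every $s$,
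\begin{equation}\label{eq:decode}
T_s \cap V_s = \varnothing \qquad \text{and} \qquad T_s \subseteq H'_{\min(\ell,\, 2^st)} \setminus Z_{\leq s-1},
\end{equation}
where $Z_{\leq 0} = \varnothing$. Take $v \in T_s$ and move it to $T_{s+1}$, or discard it if $s = R$. This lowers $t_{\leq s}$ by one, removes at most $v$ from $Z_{\leq s}$, and changes neither $t_{\leq r}$ nor $Z_{\leq r}$ for $r \neq s$. By minimality, the move must violate \eqref{eq:cert} for $H'$, necessarily at the index $s$.

No right hand side of \eqref{eq:cert} decreases under the move. If $v \notin H'$ or $v \in V_{\leq s}$, no left hand side changes, so there is no violation. If $v$ has position $i \geq 2^st_{\leq s}$ in $H'$, there is none either: for $j < i$ the left hand side is unchanged, and for $j \geq i$ it grows by at most one whilst the right hand side grows by exactly one. Hence $v \notin V_{\leq s}$, and $v$ has position less than $2^st$ in $H'$. Since the sets $T_r$ are disjoint, also $v \notin Z_{\leq s-1}$, which proves \eqref{eq:decode}.

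Now we count the pairs $(\mathbf{V},\mathbf{T})$ arising in this way. Given $(\mathbf{Z},\mathbf{t})$, fix one $H'$ certifying it. The set containing $T_s$ in \eqref{eq:decode} is then determined. It has at most $2t$ elements, trivially for $s = 1$ and by \eqref{eq:cert} at the index $s-1$ otherwise. So there are at most $\prod_s (2t)^{t_s}/t_s!$ possibilities for $\mathbf{T}$, and each determines $V_s = Z_s \setminus T_s$. Let $P$ denote the law of $\mathbf{V}$. Adding a new element $v$ to $V_s$ multiplies the probability of the outcome by $\e^{L_sp(v)} - 1 \geq L_sp(v)$, so
\[
P(\mathbf{V})\,p(T_{\leq R}) \leq P(\mathbf{Z})\prod_s L_s^{-t_s}.
\]
Let $c$ be the least cost of a cover. Summing the costs of the covers $\mathscr{G}(\mathbf{V})$ and using the multinomial theorem, we get
\begin{align}\notag
(1-\delta)c &\leq \sum_{\mathbf{Z}}P(\mathbf{Z})\sum_{t \geq 1}\ \sum_{t_1 + \dots + t_R = t}\ \prod_s \frac{(2t/L_s)^{t_s}}{t_s!} \\\label{eq:cost}
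&= \sum_{t \geq 1}\frac{(2t)^t}{t!}\Big(\sum_s \frac{1}{L_s}\Big)^t \leq \sum_{t \geq 1}\Big(\frac{2\e}{125}\Big)^t \leq \frac{3}{64}.
\end{align}
This holds for every $\mathscr{H}$. Note that $\delta > 0$, and apply \eqref{eq:cost} to the union of $q = \lfloor \frac{3}{4\delta} \rfloor \geq \frac{3}{8\delta}$ copies of $\mathscr{H}$ on disjoint ground sets. The least cost becomes $qc$ and the probability of a capture is at most $q\delta \leq \frac34$. Thus $qc \leq \frac{3}{16}$ and $c \leq \delta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We set
\[
a_s = 125s^2(s+1)^2, \qquad K_0 = \sum_{s \geq 1}2^{1-s}\cdot 4a_s,
\]
and let $D = \{y, \ f(g(y) + K_0\omega(y)) \leq x\}$, which we may assume is nonempty. Let $\ell = |E|$, $V = E \times \mathbb{Z}$ and $p(e,i) = 2^i$.

For $y \in D$, choose a supergradient $(\tau_e)$ of $f$ at $g(y) + K_0\omega(y)$. Its coordinates are nonnegative because $f$ is nondecreasing, and
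\begin{equation}\label{eq:super}
f(X) \leq x + \sum_{e \in E}\tau_e\big(g_e(\xi_e) - g_e(y_e) - K_0\omega_e(y_e)\big).
\end{equation}
Let $H(y) = \{(e, \lceil \log_2 y_e \rceil), \ e \in E\}$, ordered so that $\lambda_e = \tau_e\omega_e(y_e)$ is nonincreasing. The ordered sets $H(y)$ form a countable family $\mathscr{H}$.

Let $\Pi_{e,s}$, $e \in E$, $s \geq 1$, be independent Poisson processes on $(0,\infty)$ of rates $\frac{1}{s(s+1)}$. For each $e$ the rates add up to $1$, so we may take $\xi_e$ to be the first point of $\bigcup_s \Pi_{e,s}$. Put $(e,i)$ in $V_s$ when $\Pi_{e,s}$ meets the interval $(a_s2^i, a_s2^{i+1}]$. These events are independent and have probabilities $1 - \e^{-L_s2^i}$, as required in Lemma \ref{lm:capture}.

We show that if some $H(y)$ is captured, then $f(X) \leq x$. Let $\rho_e = \xi_e/y_e$. If $(e, \lceil \log_2 y_e \rceil) \in V_{\leq s}$, then $\rho_e \leq 4a_s$. By \eqref{eq:captured}, among the first $j$ elements at most $2^{-s}j$ have $\rho_e > 4a_s$. In particular, none has $\rho_e > 4a_R$. Since $\lambda_e$ is nonincreasing, summation by parts gives
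\[
\sum_e \lambda_e\1_{\{\rho_e > 4a_s\}} \leq 2^{-s}\sum_e \lambda_e, \qquad 0 \leq s \leq R,
\]
the case $s = 0$ being trivial. Consequently,
\[
\sum_e \lambda_e\rho_e \leq \sum_{s=1}^R 4a_s\sum_e \lambda_e\1_{\{\rho_e > 4a_{s-1}\}} \leq K_0\sum_e \lambda_e.
\]
We have $g_e(\xi_e) - g_e(y_e) \leq \rho_e\omega_e(y_e)$, by \eqref{eq:osc} if $\rho_e \geq 1$ and by monotonicity otherwise. So the sum in \eqref{eq:super} is at most $\sum_e \lambda_e(\rho_e - K_0) \leq 0$, as desired.

Let $\delta = \p{f(X) \leq x}$ and enumerate $\mathscr{H}$. By Lemma \ref{lm:capture}, its first $n$ members have a cover $\mathscr{G}_n$ of cost at most $\delta/2$. Each $H$ has finitely many subsets, so a diagonal argument yields nonempty sets $A(H) \subseteq H$, $H \in \mathscr{H}$, any finitely many of which lie in a common $\mathscr{G}_n$. They form a cover of $\mathscr{H}$ of cost at most $\delta/2$. A member $A$ of this cover defines the box $\{y, \ y_e \leq 2^i \text{ for all } (e,i) \in A\}$ of volume $p(A)$, which contains every $y \in D$ with $A \subseteq H(y)$. Hence $\U(D) \leq \delta/2$.\hfill$\square$

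\subsection{Proof of Corollary \ref{cor:regimes}}
We apply Theorem \ref{thm:main} to $f(z) = \min_{S \in \mathscr{C}}\sum_{e \in S}z_e$. All the $g_e$ are equal, and we drop the index.

\emph{Case (a).} The inequality $u_\delta \leq m_\delta$ follows from \eqref{eq:trivial}. The function $g^d$ is concave and vanishes at $0$, so for $r \geq 1$ we have $g(ry) \leq r^{1/d}g(y) \leq (1 + r/d)g(y)$. Thus $\omega \leq g/d$. Since $M$ has no atoms, $\p{M \leq m_\delta} = \delta$, and the theorem gives $\U\big((1 + K_0/d)M \leq m_\delta\big) \leq \delta/2$.

\emph{Case (b).} Let $W^+ \geq W$ be the maximum for the weights $(X_e)_+$. Let $c = \E(|X_e| \mid X_e \leq 0)$, or $c = 0$ if the weights are positive a.s. Conditioning on the positive parts of all weights and evaluating the true weight of a maximiser for $W^+$, we obtain $\E(W^+ - W) \leq ck$. By Markov's inequality, $\p{W^+ \geq x} \leq \frac34$ for $x = m + (4c+1)k$.

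Take $g(y) = -Q(1-\e^{-y})_+$, so that $f(g(\xi)) = -W^+$, and define $\eta \in (0,1)$ by $1 - K_0\eta = (1+\varepsilon)^{-1}$. Since $g \leq 0$, the ratio in \eqref{eq:osc} is at most $|g(y)|/r$, which is at most $\eta|g(y)|$ for $r \geq 1/\eta$. By slow variation, the bound $\eta|g(y)|$ also holds for $r \leq 1/\eta$ when $y$ is below some $y_0$. Therefore $\omega \leq \eta|g| + |g(y_0)|$ everywhere. Theorem \ref{thm:main}, applied at the level $-x$, gives
\[
\U\big((1+\varepsilon)^{-1}W^+ - K_0|g(y_0)|k \geq x\big) \leq \tfrac38,
\]
and it remains to use $W \leq W^+$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:compare} and Corollary \ref{cor:spread}}
We pass to many independent copies, as Liu \cite{L} and van Handel \cite{vH} do for the subgaussian comparison theorem. Let $K_1 = K_0 + 1$ and suppose that $\E f(K_1Y) < x < \E f(\xi)$ for some $x$. Then $f(\xi)$ is integrable, being bounded above by an affine function of $\xi$, and $f(K_1Y)$ is bounded. Consider the concave nondecreasing function
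\[
F(z^1, \dots, z^n) = \frac1n\sum_{i=1}^n f(z^i).
\]
Let $\boldsymbol{\xi}$ and $\mathbf{Y}$ consist of $n$ independent copies of $\xi$ and $Y$, respectively. The vector $\mathbf{Y}$ is spread, so $\p{\mathbf{Y} \in D} \leq \U(D)$ for every Borel set $D$. By the law of large numbers, $\p{F(\boldsymbol{\xi}) \leq x} \to 0$. For $g_e(y) = y$ we have $\omega_e(y) = y$, so for large $n$ Theorem \ref{thm:main} gives
\[
\p{F(K_1\mathbf{Y}) \leq x} \leq \tfrac12\,\p{F(\boldsymbol{\xi}) \leq x}.
\]
The left hand side tends to $1$, a contradiction.

The coupling is provided by Strassen's theorem (\cite{S}, or Theorem 7.A.2 in \cite{SS}): if integrable random vectors $\xi$ and $Y'$ satisfy $\E f(\xi) \leq \E f(Y')$ for all concave nondecreasing $f$, then they can be coupled so that $\E(\xi \mid Y') \leq Y'$ coordinatewise.

For Corollary \ref{cor:spread} (a), note that the uniform weights $1 - \e^{-\xi_e}$ are at most $\xi_e$ and form a spread vector. Taking them as $Y$, with their minimiser as $S$, gives the lower bound for both distributions. The upper bound is Theorem \ref{thm:compare} for $f(z) = \min_{S \in \mathscr{C}}\sum_{e \in S}z_e$.

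For (b), apply Theorem \ref{thm:compare} to the spread vector equal to $p$ on $S$ and to $1$ elsewhere. Conversely, if $\E(\xi_e \mid S) \leq p$ on $S$, then Jensen's inequality, applied conditionally on $S$, yields
\[
\e^{-|A|}\p{A \subseteq S} \leq \E\exp\Big(-\frac1p\sum_{e \in A}\xi_e\Big) = \Big(\frac{p}{1+p}\Big)^{|A|},
\]
so $S$ is $\e p$-spread.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:formula}}
By a copy of a set we mean its image under an element of $G$.

\emph{The lower bound.} Let $0 < \delta \leq 1$. For $1 \leq a \leq k$, let $A_a \subseteq S_0$ minimise $N$ among the subsets of size $a$, and let $\theta_a = (\delta/N(A_a))^{1/a}$. Then $\pi_j(\delta) = \max_{a \geq j}\theta_a$. The weights have density at most $1$, and the set $\{z \in [0,\infty)^a, \ \sum_i\sqrt{z_i} \leq u\}$ has Lebesgue measure $2^au^{2a}/(2a)!$. Thus for $|A| = a$,
\[
\p{\frac1a\sum_{e \in A}\sqrt{X_e} \leq \sqrt{\theta_a/12}} \leq \Big(\frac{\e^2\theta_a}{24}\Big)^a \leq \frac{3^{-a}\delta}{N(A_a)}.
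\]
With probability at least $1 - \delta/2$, this event fails for all copies of all the sets $A_a$. Suppose so, and let $x_1 \geq \dots \geq x_k$ be the weights of any $S \in \mathscr{C}$. Since $S$ contains a copy of $A_a$,
\[
h_a = \Big(\frac1a\sum_{i \leq a}\sqrt{x_i}\Big)^2 > \frac{\theta_a}{12}.
\]
The sequence $(h_a)$ is nonincreasing, so $h_j > \pi_j(\delta)/12$. Hardy's inequality states that $\sum_j h_j \leq 4\sum_j x_j$, and we obtain $M > \Gamma(\delta)/48$. For $\delta = 1$, this also gives $\E M \geq \Gamma(1)/96$.

\emph{The upper bound on the expectation.} We use a chain of ratio-maximising subsets, as Tran does in Section 3 of \cite{Tr}, but let the parameter vary along the chain. For $F \subseteq S_0$, let $\mu_F(A)$ be the probability that a uniformly random copy of $F$ contains $A$. This is also the probability that a uniformly random copy of $A$ lies in $F$. Hence $\mu_F$ is $G$-invariant, vanishes unless $A$ has a copy in $F$, and satisfies $\mu_F(A) \leq 2^{|F|}/N(A)$.

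Let $F_0 = S_0$. Given a nonempty $F_i$, put
\[
k_i = |F_i|, \qquad j_i = \lceil k_i/2 \rceil, \qquad p_i = 5\pi_{j_i},
\]
and let $F_{i+1} \subseteq F_i$ maximise $\mu_{F_i}(A)p_i^{-|A|}$ over $A \subseteq F_i$, hence over all $A \subseteq E$. The empty set has value $1$. A subset $A \subseteq F_i$ with $|A| \geq j_i$ has $\mu_{F_i}(A) \leq (4\pi_{j_i})^{|A|}$, so its value is below $1$. Thus $k_{i+1} \leq j_i - 1$ and $j_{i+1} \leq j_i/2$. The chain ends with some $F_r = \varnothing$, and we put $k_r = j_r = 0$. The intervals $(j_{i+1}, j_i]$ are disjoint, have lengths at least $k_i/4$, and $\pi_j \geq \pi_{j_i}$ on them. Therefore
\begin{equation}\label{eq:sum}
\sum_{i < r} k_ip_i \leq 20\,\Gamma(1).
\end{equation}

We now build a random copy $\mathbf{F}_0$ of $S_0$ from the inside. Let $\mathbf{F}_r = \varnothing$. Given $\mathbf{F}_r, \dots, \mathbf{F}_{i+1}$, let $\mathbf{F}_i$ be uniform among the copies of $F_i$ which contain $\mathbf{F}_{i+1}$. For $A$ disjoint from $\mathbf{F}_{i+1}$, maximality gives
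\begin{equation}\label{eq:cond}
\p{A \subseteq \mathbf{F}_i \mid \mathbf{F}_r, \dots, \mathbf{F}_{i+1}} = \frac{\mu_{F_i}(A \cup \mathbf{F}_{i+1})}{\mu_{F_i}(\mathbf{F}_{i+1})} \leq p_i^{|A|}.
\end{equation}
Set $Y_e = \min(1, p_0 + \dots + p_i)$ for $e \in \mathbf{F}_i \setminus \mathbf{F}_{i+1}$, and $Y_e = 1$ outside $\mathbf{F}_0$.

Suppose that $Y_e \leq b_e < 1$ for all $e \in A$. Then each $e \in A$ lies in a layer $\mathbf{F}_{i(e)}\setminus\mathbf{F}_{i(e)+1}$ with $p_0 + \dots + p_{i(e)} \leq b_e$. By \eqref{eq:cond}, a given assignment of layers occurs with probability at most $\prod_{e \in A}p_{i(e)}$. The sum of these products over all permitted assignments is at most $\prod_{e \in A}b_e$, so $Y$ is spread. Finally,
\[
\sum_{e \in \mathbf{F}_0}Y_e \leq \sum_{i < r}(k_i - k_{i+1})(p_0 + \dots + p_i) = \sum_{i < r}k_ip_i.
\]
Corollary \ref{cor:spread} (a) and \eqref{eq:sum} yield $\E M \leq K_2\Gamma(1)$ with $K_2 = 20K_1$.

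\emph{The upper bound on the quantiles.} Let $\delta \leq \frac12$ and $q = \lceil 1/\delta \rceil \leq 2/\delta$. The union of $q$ copies of $\mathscr{C}$ on disjoint ground sets is transitive under $G \times \mathbb{Z}_q$, with $N(A)$ multiplied by $q$ for each nonempty $A$. Its optimum is the least of $q$ independent copies of $M$, and by the previous step has expectation at most $K_2\Gamma(1/q) \leq K_2\Gamma(\delta)$. By Markov's inequality,
\[
\p{M > \e^4K_2\Gamma(\delta)} \leq \e^{-4/q} \leq \e^{-2\delta} \leq 1 - \delta,
\]
which completes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:trees}}
Root $T$ and place it in $K_n$ by a uniformly random bijection. For an edge $e$ of the resulting copy, let $D_e$ be the degree of its parent end, rounded up to a power of $2$, and let $Y_e = \min(1, 30D_e/n)$. On the other edges, let $Y_e = 1$. The sum of the $Y_e$ over the copy is at most $\frac{60}{n}\sum_i d_i^2$, so for the upper bound it suffices to check \eqref{eq:spread}.

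We may assume that $A$ is a forest, with $v \leq 2|A|$ vertices and $v - |A|$ components. Fix the parent end and the value $D_e \leq nb_e/30$ for each $e \in A$. Exploring each component from its top vertex, we see that the vertices of $A$ have at most $n^{v-|A|}\prod_e D_e$ possible assignments of preimages. Each has probability $(n-v)!/n! \leq (\e/n)^v$. Summing over the parent ends and the powers of $2$, we bound the probability in \eqref{eq:spread} by $\prod_{e \in A}(4\e^2b_e/30) \leq \prod_{e \in A}b_e$.

For the lower bound, call a pair $(u,d)$ bad if some $d \geq 1$ edges at the vertex $u$ of $K_n$ have total weight at most $\frac{d^2}{50n}$. This has probability at most $\binom{n}{d}\frac{1}{d!}\big(\frac{d^2}{50n}\big)^d \leq (\e^2/50)^d$. Counting each edge of the optimal copy at both ends gives
\[
2M \geq \frac{1}{50n}\Big(\sum_i d_i^2 - \sum_{(u,d) \text{ bad}}d^2\Big).
\]
The last sum has expectation at most $n\sum_{d \geq 1}d^2(\e^2/50)^d \leq n/2 \leq \frac12\sum_i d_i^2$.\hfill$\square$

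\section{Final remarks}

\subsection{Conclusion}
The tightness of the union bound observed in \cite{CLTX} does not depend on the structure. The loss is governed by the function $\omega$ of the weight distribution alone. It is a constant factor for uniform weights, and a factor $1+o(1)$ for Gaussian weights when the optimum per element diverges.

\subsection{Constants}
We have not tried to optimise $K$. In Theorem \ref{thm:compare} it is at least $2$. To see this, let $|E| = n$, and let $Y$ be uniform on $(0,1/n)$ in one uniformly random coordinate and equal to $1$ in the others. Then $Y$ is spread and $\E\min_e Y_e = \frac{1}{2n}$, whilst $\E\min_e \xi_e = \frac1n$. We do not know whether $K = 2$ suffices.

\subsection{Several scales}
The sum in Theorem \ref{thm:formula} cannot be replaced by $\max_j j\pi_j$, the bound suggested by a single substructure. Take disjoint sets $E_1, \dots, E_r$ with $|E_i| = 4^i$, and let $\mathscr{C}$ consist of the sets having exactly $2^i$ elements in each $E_i$. The $2^i$ lightest elements of $E_i$ have expected total weight of order $1$, so $\E M$ is of order $r$, that is $\log k$. On the other hand, $N(A) \geq \prod_i 2^{i|A \cap E_i|} \geq |A|!/2^{|A|}$ for $A \subseteq S_0$, so $j\pi_j \leq 2\e$ for all $j$.

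\subsection{Tails}
The denominator $r$ in \eqref{eq:osc} may be replaced by $r^\alpha$ for any fixed $\alpha \geq 1$. The proof is the same, with $K_0 = \sum_s 2^{1-s}(4a_s)^\alpha$. This extends Corollary \ref{cor:regimes} (a) to $0 < d < 1$, with a factor depending on $d$. For thresholds, Lemma \ref{lm:capture} loses a factor $(\log \ell)^3$, so it does not recover \cite{PP1}. It would be interesting to know whether the coupling in Theorem \ref{thm:compare} can be chosen so that, given $Y$, the ratios $\xi_e/Y_e$ have exponential tails with universal constants.

\end{document}
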